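# The complexity of linear programming under nearly linear reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 22 problems that Dobkin and Reiss proved polynomially equivalent to linear programming are compared under reductions of nearly linear size. Inputs are given by their nonzero entries in binary, and have length $N$. The thirteen recognition problems are shown to be equivalent in nearly linear time. The eight search problems reduce to one another with one call of nearly linear size and nearly quadratic decoding, and testing a linear inequality on a selected answer is equivalent to recognition. Some of these reductions are randomized. The remaining problem, the depth of a set, has no deterministic nearly linear reduction to linear inequalities unless $\mathrm{FPT}=\mathrm{W[P]}$. If satisfiability of branching programs admits no exponential saving over exhaustive search, then the recognition problems have no $O(N^{2-\varepsilon})$ algorithm and depth has no $O(N^{3-\varepsilon})$ algorithm. The exponents 2 and 3 match nondeterministic upper bounds.

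## 1. Introduction

A basic task in the geometry of $d$ dimensions is to learn something about a convex hull without constructing it. One may ask whether a point is extreme, whether two sets can be separated, or how often a hull must be peeled before nothing remains. Dobkin and Reiss [11] collected 22 such problems and proved each polynomially equivalent to linear programming. Khachiyan's algorithm [17] then placed them all in P, where polynomial equivalence says nothing about which problem is harder.

Finer comparisons have been made in several ways. Linear programming is P-complete under logarithmic space reductions [10]. Strongly polynomial reductions connect it with games [3], nearest points [8] and separation [15], and a strongly polynomial algorithm has now been given by OpenAI (see [19]). These notions still allow a polynomial loss. The work closest to ours is that of Průša and Werner [23] and of Ding, Kyng and Zhang [9]. Following Itai [16], they reduce linear programming in nearly linear time to various relaxations and to two-commodity flow. On the side of lower bounds, Bafna and Vyas [5] obtain a quadratic bound for sparse equations on the real RAM from a conjecture about finding ranks. Whether all redundant inequalities of a system can be found faster than by one linear program apiece is discussed in [14].

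In this paper we ask how much of the theorem of [11] survives when an instance may grow by only a polylogarithmic factor. For sparse binary inputs of length $N$, the answer has three parts.

1. The thirteen recognition problems remain equivalent. So do the eight search problems, if nearly quadratic time is allowed for writing their answers. The two groups are joined by linear tests on those answers. Randomness is used in the reductions from the search problems and from Boundedness.
2. The depth of a set does not reduce to the recognition problems, however many calls are allowed, unless W[P] is fixed-parameter tractable (with randomness, if the reduction uses it).
3. Under a hypothesis on the satisfiability of branching programs, the recognition problems have exponent at least 2 and depth has exponent at least 3. Under its nondeterministic form, testing whether a set has depth one in truly subcubic time needs $N^{1-o(1)}$ calls of nearly linear size, so one call per point is essentially optimal.

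Several of the individual reductions in the first part are routine. Two further tools are needed for the rest. The first selects a single optimal vertex using only logarithmically many long coefficients; lexicographic perturbation would square the size. The second replaces a computation that makes adaptive calls to linear programming by one system of nearly the same size. It lets a single depth instance ask about many large linear programs at once.

## 2. Definitions

Reductions run on multitape Turing machines. We write $\tilde O(t)$ for $t(\log t)^{O(1)}$ and $(a,x)$ for the dot product. A rational is a pair of binary integers. A matrix or a set of points is given by its dimensions in unary and a list of its nonzero entries with their positions. The *size* of an instance is the length of this description. Lists can be sorted in nearly linear time, and we use this without comment.

A *system* is a finite list of linear equations and weak inequalities with rational coefficients. LI is the problem of deciding whether a system is feasible.

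**Definition 1.** For recognition problems, $A\propto B$ means that a map computable in time $\tilde O(N)$ takes instances of $A$ to instances of $B$ with the same answer. A *randomized* reduction may fail with probability $1/N$. Problems are *equivalent* if each reduces to the other.

**Definition 2.** A system with distinguished variables $\xi_1,\dots,\xi_k,y$ *computes* $f:\{0,1\}^k\to\{0,1\}$ if, for every $\sigma\in\{0,1\}^k$, it has a solution with $\xi=\sigma$, and all such solutions have $y=f(\sigma)$.

An *oracle machine* has an oracle for LI. It writes each query afresh, so its running time bounds the total length of its queries.

We use the duality theorem, Farkas' lemma and the following *size bound* [27]. Every vertex of a system of size $N$ can be written over a common denominator with all integers at most $2^N$ in absolute value, and every feasible system has a solution of this form. Indeed, after the denominators of each row are cleared, the product of the $\ell_1$-norms of the nonzero rows is at most $2^N$, and Cramer's rule applies.

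Finally, W[P] is the parameterized class with the following complete problem [13]: given a Boolean circuit $C$ and an integer $\kappa$, decide whether $C$ accepts an input with exactly $\kappa$ ones. The equality $\mathrm{FPT}=\mathrm{W[P]}$ means that this can be done in time $g(\kappa)|C|^{O(1)}$ for some computable $g$. It implies $\mathrm{FPT}=\mathrm{W[1]}$.

## 3. Forms of linear programming

We number the problems as in Theorem 1 of [11]. An algorithm for a search problem must report when no answer exists.

**(1) Linear programming; (5) Geometric linear programming**
*Given:* $A,b,c$.
*Find:* A point of $\{x:Ax\le b\}$ maximizing $(c,x)$. In (5) it must be a vertex.

**(2) Linear inequalities; (4) Linear programming complement; (7) Intersection of halfspaces**
*Given:* $A,b$, with integer entries in (2) and (4).
*Determine:* Whether $Ax\le b$ is feasible; in (4), whether it is infeasible.

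**(3) Relevancy**
*Given:* $A,b,a_0,b_0$.
*Determine:* Whether $Ax\le b$ implies $(a_0,x)\le b_0$.

**(6) Dual geometric linear programming**
*Given:* Points $P_i$ whose hull is promised to have the origin in its interior, and a direction $c$.
*Find:* A facet $(u,x)=1$ of the hull that is met by the ray from the origin in direction $c$.

By polarity, the answers $u$ to (6) are the vertices of $\{u:(P_i,u)\le1\text{ for all }i\}$ that maximize $(c,u)$.

We begin with two standard uses of duality.

**Lemma 1.** *From a system $S$ in variables $x$, and a vector $c$, the following systems in $x$ and further variables can be constructed in nearly linear time.*

(a) *A system $\mathrm{Opt}(S,c)$ whose solutions project onto the set of maximizers of $(c,x)$ over $S$.*

(b) *A feasible system $\mathrm{Flag}(S)$ with a variable $y$, its flag. If $S$ is infeasible, every solution has $y=0$. Otherwise every solution has $y=1$, and its $x$ solves $S$.*

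**Proof.** Write $S$ as $Ax\le b$. For (a), add $w\ge0$, $A^tw=c$ and $(c,x)=(b,w)$. For (b), take
$$Ax\le yb,\qquad w\ge0,\qquad A^tw=0,\qquad (b,w)\le y-1,\qquad 0\le y\le1 .$$
If $y>0$, then $x/y$ solves $S$. If $y<1$, then $w$ proves $S$ infeasible. Farkas' lemma supplies a solution with either $y=1,\ w=0$ or $y=0,\ x=0$. ∎

A *normal system* in $z_1,\dots,z_m$, $m\ge2$, consists of $z_1=1$, the bounds $0\le z_j\le1$, and a nonempty list of *additions* $z_i+z_j=z_l$, in which indices may repeat. The next reduction is essentially that of [16, 23]. We need to keep track of some marked variables.

**Lemma 2.** *Let $S$ have size $N$ and $k$ marked variables, which it confines to $[0,1]$. In time $\tilde O((k+1)N)$ one can construct a normal system, an integer $h=\tilde O(N)$, and indices $a,b$ for each variable $x$ of $S$, such that:*

(a) *for every solution $z$, the values $x=2^h(z_a-z_b)$ solve $S$, and the marked ones equal $z_2,\dots,z_{k+1}$;*

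(b) *every 0–1 assignment to the marked variables that extends to a solution of $S$ arises in this way.*

**Proof.** Write $x=x^+-x^-$ with nonnegative parts, taking $x^-=0$ when $x$ is marked. Introduce slack variables, a variable $e=1$ to carry the constants, and a variable $o$ with $o+o=o$. Each constraint now equates two sums of terms $(p/q)u$, where $p,q$ are positive integers and $u$ is a nonnegative variable. Name such a term $t$ and require $qt=pu$. Form integer multiples by doubling and adding, form sums one term at a time, and express $u=u'$ as $u+o=u'$. This gives $O(N)$ additions in nonnegative variables, together with $e=1$.

By the size bound, there is an $h=\tilde O(N)$ such that every extendable 0–1 assignment extends to a solution with all values at most $2^h$. Delete $e=1$. Attach a chain of $h$ doublings leading from $e$ to $z_1=1$, and similar chains leading from the marked variables to $z_2,\dots,z_{k+1}$. Confine all variables to $[0,1]$. Additions are homogeneous, so multiplying the old variables by $2^h$ proves (a), and dividing them by $2^h$ proves (b). ∎

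Let $S^*$ be the normal system obtained from $\mathrm{Flag}(S)$ by marking $y$. It is always feasible. All its solutions have $z_2=1$ if $S$ is feasible, and all have $z_2=0$ otherwise.

The next lemma singles out one answer. As in the isolation of matchings by Fenner, Gurjar and Thierauf [12], we pass through logarithmically many nested faces. Here a count of faces shows that a short random objective halves the dimension, however long the coordinates of the vertices may be.

**Lemma 3.** *From an instance $A,b,c$ of (5) of size $N$, one can construct in randomized time $\tilde O(N)$ a system with the following property, with probability at least $1-1/N$. If the instance has no answer, the system is infeasible. Otherwise it is feasible, all its solutions have the same $x$, and this $x$ is an optimal vertex.*

**Proof.** Let $A$ be $n\times d$, let $L=\lfloor\log_2d\rfloor+1$, and let $R$ be the least power of two with $R\ge4N^6$. Choose $r_0,\dots,r_L$ independently and uniformly from $\{1,\dots,R\}^d$. Such a vector lies in a given subspace of codimension $j$ with probability at most $R^{-j}$.

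We include the equations $A^tw=r_0$ in new variables $w$. If $A$ has rank less than $d$, there is no vertex, and these equations are infeasible with probability at least $1-1/R$. If the rank is $d$, they are feasible. Assume the latter.

Apply Opt to $Ax\le b$ with objective $(c,x)$, and apply it again with objective $\sum_i(Ax)_i$. If there is no optimum, the result is infeasible, and the remaining steps keep it so. Otherwise its projection is a nonempty face $F_0$. The slacks are nonnegative and have constant sum on $F_0$, so $F_0$ is bounded.

Let $F_l$ be the face of $F_{l-1}$ that maximizes $(r_l,x)$, and suppose that $F_{l-1}$ has dimension $D\ge1$. Each of its nonempty faces is obtained by making at most $D$ further inequalities tight, so there are at most $(n+1)^D$ of them. Since $(r_l,x)$ is constant on $F_l$,
$$\Pr[\dim F_l>D/2]\le (n+1)^DR^{-D/2}\le N^{-2}.$$
Thus, with probability at least $1-1/N$, the face $F_L$ is a vertex $v$.

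Let $u$ be another vertex of $F_0$, and let $l$ be least with $u\notin F_l$. Then $(r_j,v-u)=0$ for $1\le j<l$. The size bound gives $(r_l,v-u)\ge2^{-2N}$, and $|(r_j,v-u)|\le2dR\,2^N$ for all $j$. If $K$ is the least power of two exceeding $2LdR\,2^{3N}$, it follows that $v$ is the only maximizer on $F_0$ of
$$\sum_{l=1}^LK^{L-l}g_l,\qquad g_l=(r_l,x).$$
Introduce the $g_l$ as variables and apply Opt once more. This objective has just $L$ coefficients, each of $\tilde O(N)$ bits. ∎

## 4. Geometric problems

We next recall the problems on hulls and separation. A hyperplane $(a,x)=\theta$ *separates* two sets if $(a,x)>\theta$ on the first and $(a,x)<\theta$ on the second.

**(8) Extreme point; (9) Origin interior problem**
*Given:* Points $P_0,\dots,P_n$. In (9), $P_0=0$ and the others lie on the unit sphere.
*Determine:* Whether $P_0$ is outside the hull of the others.

**(10) Hemisphere problem**
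*Given:* Points on the unit sphere.
*Determine:* Whether some open hemisphere contains them all.

**(11) Depth of a set**
*Given:* A finite set of points.
*Find:* The number of rounds needed to exhaust it, if each round deletes the extreme points of what remains.

**(12) Hyperplane-halfspace intersection; (13) Boundedness**
*Given:* Closed halfspaces and, in (12), a hyperplane.
*Determine:* Whether the intersection of the halfspaces meets the hyperplane; in (13), whether it is bounded. The empty set counts as bounded.

**(14)–(17) Point–set, set–set, spherical and hemisphere separation**
*Given:* Respectively, a set and a point; two sets; two sets on the unit sphere; a set on the unit sphere and its negative.
*Determine:* Whether a separating hyperplane exists.

Problems **(18)–(21)** have the same inputs as (14)–(17) and ask for the hyperplane.

To put a normal system into geometric form, let $Z$ be its solution set and let $e_j$ be the $j$th unit vector. Let $G$ have the rows $\pm(e_i+e_j-e_l)$ for each addition, the rows $e_j$ for all $j$, and the rows $e_1-e_j$ for $j\ge2$. The nonzero solutions of $Gz\ge0$ are exactly the positive multiples of points of $Z$.

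**Lemma 4.** *Suppose that $Z$ is nonempty.*

(a) *The inequalities*
$$t-(Gz)_i\le1\ \text{ for all } i,\qquad z_1\le1,\qquad 2t-z_1\le1,\qquad -t\le1$$
*define a polytope $Q$, on which $t$ is maximized exactly at $Z\times\{1\}$.*

(b) *For $\lambda\ge2$, given in unary, one can construct in nearly linear time homogeneous strict inequalities in $z$ and further variables with the following properties. Every point of $Z$ extends to a solution. In every solution $z_1>0$, and $z/z_1$ is within $2^{-\lambda}$ of $Z$ in the maximum norm.*

**Proof.** (a) The last three inequalities give $|t|\le1$. The rows $e_j$ and $e_1-e_j$ then give $-2\le z_j\le3$. At $t=1$ the inequalities say that $z_1=1$ and $Gz\ge0$.

(b) Let $N_Q$ be the size of the system in (a), and put $g=\lambda+N_Q+3$. Take
$$(Gz)_i+\eta_g>0\ \text{ for all } i,\qquad z_1>2\eta_1,\qquad \eta_j>2\eta_{j+1}\ \ (j<g),\qquad \eta_g>0 .$$
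Clearly every point of $Z$ extends to a solution. Conversely, a solution has $z_1>0$, and we scale it so that $z_1=1$. Then $\eta_g<2^{-g}$, so $(z,1-2^{-g})\in Q$. Write this point as a convex combination of vertices of $Q$. A vertex with $t<1$ has $t\le1-2^{-N_Q}$, so these vertices have total weight at most $2^{N_Q-g}$. The other vertices lie in $Z\times\{1\}$. Hence $z$ is within $5\cdot2^{N_Q-g}<2^{-\lambda}$ of $Z$. ∎

Dividing a vector by its length may produce irrational coordinates. We reach the sphere by stereographic projection instead, replacing a strict inequality $(\gamma,u)>0$ by the two unit vectors
$$\frac{\bigl(2\gamma,\ \pm(|\gamma|^2-1)\bigr)}{|\gamma|^2+1}.\tag{$*$}$$
If $(\gamma,u)>0$, then $u$ with a zero appended has positive product with both. Conversely, if $u$ with any last coordinate appended has positive product with both, adding the two products gives $(\gamma,u)>0$. The inequalities of Lemma 4(b) yield points with at most five nonzero coordinates, drawn from a fixed finite set of rationals.

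What distinguishes depth is that many query points can share one hull.

**Lemma 5.** *Given a system of size $s$ computing $f:\{0,1\}^k\to\{0,1\}$, one can construct in time $\tilde O((k+1)(s+2^k))$ a set whose depth exceeds one if and only if $f(\sigma)=1$ for some $\sigma$.*

**Proof.** Add $y=1$, $0\le\xi_i\le1$ and $\bar\xi_i=1-\xi_i$. Apply Lemma 2 with $\xi,\bar\xi$ marked. Let $\hat\sigma$ be $\sigma$ followed by its complement. Then $f(\sigma)=1$ exactly when the following equations have a nonnegative solution:

- (i) the additions, written as $z_i+z_j-z_l=0$;
- (ii) $z_j+\bar z_j-z_1=0$ for $2\le j\le m$;
- (iii) $z_1=1$;
- (iv) $(z_2,\dots,z_{2k+1})=\hat\sigma$.

Only the right side $b(\sigma)$ depends on $\sigma$, and it has $k+1$ nonzero entries. Our set consists of the columns multiplied by $m$, together with the $2^k$ points $b(\sigma)$. If the columns of $z_j$ and $\bar z_j$ coincide, that point is listed once.

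The variables of any solution sum to $m$. So if $f(\sigma)=1$, the point $b(\sigma)$ is a convex combination of the column points. It differs from each of them in row (iii), and hence is not extreme.

Now suppose that $f$ is identically zero. We show that no point is even a nonnegative combination of the others.

The column of $z_1$ is the only point with negative entries in rows (ii), so it is not such a combination.

The column of $z_j$ or $\bar z_j$, $j\ge2$, vanishes in row (iii). This excludes the column of $z_1$ and every $b(\sigma)$ from the combination. Rows (ii) then exclude all indices other than $j$, and force the two columns with index $j$ to be the same point.

Finally, all points are nonnegative in rows (iv). For $\sigma'\ne\sigma$, the point $b(\sigma')$ is positive in one of these rows where $b(\sigma)$ vanishes. A combination equal to $b(\sigma)$ would therefore use columns only, and would give $f(\sigma)=1$. ∎

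## 5. Other problems

The last problem of [11] concerns games.

**(22) Two person game theory**
*Given:* The payoff matrix of a zero-sum game.
*Find:* An optimal mixed strategy for each player.

We also need to treat arbitrary problems solved by oracle machines. Expressing Boolean computation by inequalities goes back to [10]. The additional difficulty here is that neither the positions of the nonzero entries of a query nor its length are known in advance.

We use two classical constructions. Batcher's network sorts $m$ records with $O(m\log^2m)$ comparators [6]. Pippenger and Fischer [21] simulate $t$ steps of an on-line multitape machine by a circuit of size $O(t\log t)$, in which each output depends only on inputs already read. Both can be written down in nearly linear time; for the latter see [25].

**Lemma 6.** *Fix a deterministic oracle machine with a one-bit output. Given $k$ and a bound $T\ge k$ on its running time for inputs of length $k$, one can construct in time $\tilde O(T)$ a system computing its output on those inputs.*

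**Proof.** If $\beta\in\{0,1\}$ and $u,u'\in[0,1]$, the inequalities
$$|w-u|\le1-\beta,\qquad |w-u'|\le\beta$$
have the unique solution $w=u$ when $\beta=1$, and $w=u'$ when $\beta=0$. Call this a *switch*. Switches and constants express every Boolean gate. They can also route real values under Boolean control.

We first build an *oracle gate of order $m$*, where $m\ge2$ is a power of two. Its Boolean inputs give the $3m$ indices of $m$ additions. It has its own variables $z_1=1$ and $z_2,\dots,z_m\in[0,1]$. Form a record with key $(j,0)$ and value $z_j$ for each variable. For each of the $3m$ input indices $j$, form a request with key $(j,1)$ and value 0. Tag all records with their original positions.

Sort the records by key with Batcher's network, moving the values through switches. Pass from left to right, giving each request the updated value of its left neighbor. Then sort by tag. Each request is now in its original position and holds the variable it named, so we can impose the $m$ additions at fixed positions. The gate has size $\tilde O(m)$ and its output is $z_2$. Whenever its input describes a system $S^*$, the gate is feasible and its output is forced to be the answer for $S$.

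Next modify the machine. It replaces each query $S$ by $S^*$, padded with idle variables and repeated additions so that there are $m$ of each, for a power of two $m$. It works in rounds of equal length $(\log T)^{O(1)}$ and counts them. In each round it receives one bit and may print a message. To ask a query, it waits until the count is divisible by $m$. In each of the next $m$ rounds it prints one addition, labelled $m$. It takes the bit received in the following round as the answer. The queries have total length at most $T$, so the number $T'$ of rounds is $\tilde O(T)$.

Convert this machine into a circuit. For each power of two $m$ with $2\le m\le T'$, and each aligned block of $m$ rounds, attach an oracle gate of order $m$. If all the rounds of the block print the label $m$, feed their additions to the gate. Otherwise feed it $m$ copies of $z_2+z_2=z_2$, which force the output 0. The bit received in a round is the disjunction of the outputs of the gates whose blocks have just ended.

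The gates of each order have total size $\tilde O(T)$, and there are $O(\log T)$ orders. By induction on the rounds, the constraints are feasible and every Boolean wire is forced to its correct value. ∎

In particular, any recognition problem that a deterministic oracle machine solves in nearly linear time satisfies $A\propto\mathrm{LI}$.

## 6. Main result

We can now classify the 22 problems.

**Theorem 1.** *Let instances be encoded as in Section 2, with size $N$.*

(a) *The thirteen recognition problems (2)–(4), (7)–(10), (12)–(17) and their complements are equivalent to LI in nearly linear time. The reductions from Boundedness and its complement are randomized, and the others are deterministic.*

(b) *Take any two of the eight search problems (1), (5), (6), (18)–(22). An instance of the first can be transformed in randomized time $\tilde O(N)$ into one instance of the second. With probability at least $1-1/N$, every answer to the new instance yields a correct output for the old one in time $\tilde O(N^2+\ell)$, where $\ell$ is the length of that answer.*

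(c) *For each search problem, LI reduces in deterministic time $\tilde O(N)$ to testing one linear inequality on an arbitrary answer to one instance. Conversely, each instance of a search problem gives, in randomized time $\tilde O(N)$, a system which with probability at least $1-1/N$ is infeasible if there is no answer and otherwise determines a single answer. Testing a linear inequality on that answer is then one instance of LI.*

(d) *LI reduces in nearly linear time to testing whether a set has depth greater than one. If a deterministic oracle machine performs this test in time $\tilde O(N)$, then $\mathrm{FPT}=\mathrm{W[P]}$. If a randomized oracle machine does so with bounded error, then every problem in W[P] has a randomized fixed-parameter algorithm.*

**Proof.** We establish eight reductions and then assemble them.

**R1. LI and its complement reduce to each other.** The system $\mathrm{Flag}(S)$ with $y=0$ added is feasible exactly when $S$ is not.

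**R2. Each recognition problem reduces to LI.** Problems (2), (7) and (12) are instances of LI, and (4) is covered by R1. In (3), the implication fails exactly when
$$Ax\le\tau b,\qquad \tau\ge1,\qquad (a_0,x)\ge\tau b_0+1$$
is feasible, and we apply R1. Sets $\{P_i\}$ and $\{Q_j\}$ are separable exactly when
$$(a,P_i)\ge\theta+1,\qquad (a,Q_j)\le\theta-1\qquad\text{for all } i,j$$
is feasible. This covers (8)–(10) and (14)–(17).

For (13), choose $r$ at random as in Lemma 3, and let $S_\pm$ be the two systems
$$Ax\le b,\qquad Au\le0,\qquad (r,u)=\pm1 .$$
If the polyhedron is bounded, both are infeasible. Otherwise it is nonempty and has a recession direction $u\ne0$. Then $(r,u)\ne0$ with probability at least $1-1/N$, in which case one of the systems is feasible. Take $\mathrm{Flag}(S_+)$ and $\mathrm{Flag}(S_-)$ on disjoint variables, and require both flags to vanish.

**R3. LI reduces to each recognition problem.** Given $S$, let $Z$ and $G$ belong to $S^*$. For (2) and (7), add $z_2\ge1$ to $S^*$. For (4), add $z_2\le0$. For (3), ask whether $S^*$ implies $z_2\ge1$. For (12), ask whether $Z$ meets the hyperplane $z_2=1$. For (13), use the cone $Gz\ge0,\ z_2\le0$. It is $\{0\}$ if $S$ is feasible, and contains a ray otherwise.

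For the remaining problems, take the inequalities of Lemma 4(b) with $\lambda=2$ and add $2z_2-z_1>0$. They are solvable exactly when $S$ is feasible. Let $\Pi$ be the set of unit vectors obtained from them by $(*)$. Solvability is equivalent to each of the following: $\Pi$ lies in an open hemisphere; the origin is outside its hull; $\Pi$ is separable from the origin; $\Pi$ is separable from $-\Pi$. This gives (8)–(10) and (14)–(17).

**R4. Each search problem reduces to a system determining one answer.** For (5) and (6) this is Lemma 3. Each of the other problems has a system that is feasible exactly when an answer exists, and all of whose solutions give answers. For (1) use Opt, and for (18)–(21) use the separation system of R2. For a game with matrix $A$, require that $p,q$ be probability vectors with $(A^tp)_j\ge v\ge(Aq)_i$ for all $i,j$.

Split every variable into nonnegative parts, so that the system has a vertex whenever it is feasible. Apply Lemma 3 with objective zero, and add equations recovering the original variables from their parts.

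**R5. Each search problem finds a point near $Z$, for any feasible normal system.** For (1) and (5), maximize $t$ over the polytope $Q$ of Lemma 4(a). For (6), use the rows defining $Q$ as the points and the $t$-axis as the direction. All right sides are 1 and $Q$ is bounded, so the promise holds. In these three cases every answer lies in $Z\times\{1\}$.

For (22), use the matrix $G$, with the column player maximizing. Since $G$ has a pair of opposite rows and $Z$ is nonempty, the value is zero. Every optimal column strategy $z$ thus satisfies $Gz\ge0$, and $z/z_1\in Z$.

For (18)–(21), apply $(*)$ to the inequalities of Lemma 4(b), obtaining a set $\Pi$. Separate $\Pi$ from the origin in (18), and from $-\Pi$ in the other cases. The normal vector of any separating hyperplane has positive product with all of $\Pi$. Its first $m$ coordinates therefore form a vector $z$ with $z_1>0$ and $z/z_1$ within $2^{-\lambda}$ of $Z$.

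**R6. Such a point yields the exact answer.** Let $S$ come from a successful run of R4, and let $N_1=\tilde O(N)$ be its size. Form $S^*$, with the integer $h$ of Lemma 2, and apply R5 with $\lambda=h+2N_1+4$. Round each returned number to $\lambda+O(1)$ significant bits, and compute $z/z_1$ to within $2^{-\lambda}$. This takes time $\tilde O(N^2+\ell)$.

The second coordinate tells whether $S$ is feasible. If it is, Lemma 2(a) gives each coordinate of the selected answer to within $2^{h+2-\lambda}=2^{-2N_1-2}$. By the size bound, that coordinate has denominator at most $2^{N_1}$. It is therefore the only fraction with such a denominator at this distance, and is a convergent of the approximation. Fast continued fraction expansion [26] recovers it in time $\tilde O(N)$. There are $O(N)$ coordinates.

**R7. LI reduces to the depth test.** Apply Lemma 5 to $\mathrm{Flag}(S)$ with $k=0$.

**R8. A nearly linear reduction from the depth test to LI eliminates quantifiers.** We apply a hypothetical speed-up repeatedly, as Salamon and Wehar [24] do for circuit satisfiability. Lemma 6 allows the repetition even though no fast algorithm for LI is assumed.

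Suppose that a system of size at most $s$ computes $f(\sigma,\tau)$, where $\sigma$ has at most $\log_2s$ bits. Consider the oracle machine that reads a description of this system and a value of $\tau$, substitutes $\tau$, builds the set of Lemma 5, and runs the supposed reduction. It evaluates
$$f'(\tau)=\max_\sigma f(\sigma,\tau)$$
in time $\tilde O(s)$. Apply Lemma 6 to this machine and fix the input bits that describe the system. We obtain, in polynomial time, a system computing $f'$. Its size is at most $s(\log s)^c$, where the constant $c$ depends only on the reduction.

Now take a circuit $C$ with $v$ inputs and a parameter $\kappa\le v$. Let $f(\sigma_1,\dots,\sigma_\kappa)=1$ if the $\sigma_i$ name distinct inputs and $C$ accepts when precisely those inputs are 1. Each $\sigma_i$ has $\lceil\log_2v\rceil$ bits. Using switches, we compute $f$ by a system of size at most $s_0=|C|^{O(1)}$, where $s_0\ge2v$. Raise the bound $s_0$, if necessary, to a computable function of $\kappa$ so that $(2\log s_0)^{c\kappa}\le s_0$. By induction, eliminating $j\le\kappa$ blocks leaves a system of size at most
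$$s_0(2\log s_0)^{cj}\le s_0^2 .$$
After $\kappa$ eliminations, add $y=1$ and decide feasibility in polynomial time [17]. The total time is $g(\kappa)|C|^{O(1)}$ for a computable $g$.

If the reduction is randomized, take the majority of $O(\kappa\log s)$ runs, so that its error is below $2^{-|\tau|}/(3\kappa)$. Treat the random bits as further inputs in Lemma 6 and fix them at random. With probability at least $1-1/(3\kappa)$, the resulting system is correct for every $\tau$. Once $\log s_0\ge\kappa$, the repetitions change only the constant $c$. All $\kappa$ eliminations succeed with probability at least $2/3$.

The theorem is assembled as follows.

| Assertion | Reductions |
|---|---|
| (a) | R1, R2, R3 |
| (b) | R4, R5, R6 |
| (c), first half | R5 for $S^*$ with $\lambda=2$, testing $2z_2\ge z_1$ |
| (c), second half | R4, appending the inequality to be tested |
| (d) | R7, R8 |

This completes the proof. ∎

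The term $N^2$ in (b) is dictated by the length of the answers. Apply R5 to the additions $z_{j+1}+z_{j+1}=z_j$, $j<m$, with $\lambda=2m$. The instances have size $\tilde O(m)$, while every answer contains $m$ numbers with ratios close to successive powers of two, and so has $\Omega(m^2)$ bits. Consequently the eight search problems have the same optimal exponent for randomized algorithms.

## 7. Complexity of linear programming

For the recognition problems the length of the answer gives no lower bound, as Dobkin and Reiss observed. They located these problems by means of certificates for both answers, and we start with a quantitative version. A nondeterministic machine *solves* a problem if some computation gives an answer and none gives a wrong one.

**Lemma 7.** *LI can be solved in nondeterministic time $\tilde O(N^2)$, and depth in nondeterministic time $\tilde O(N^3)$.*

**Proof.** For LI, guess a solution of $S^*$ over a common denominator. By the size bound, integers of $\tilde O(N)$ bits suffice. Check the $\tilde O(N)$ constraints and read $z_2$.

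For depth, guess the round $\rho(P)$ in which each point is deleted. Check that $P$ is outside the hull of the other points with $\rho\ge\rho(P)$. If $\rho(P)>1$, check that it is inside the hull of the other points with $\rho\ge\rho(P)-1$. By induction on the rounds, only the correct guess passes. There are at most $2N$ checks, each an instance of LI of size $\tilde O(N)$. ∎

We show that these exponents are conditional lower bounds. A *branching program* is an acyclic graph with a start node, in which each nonterminal node reads a Boolean variable and follows one of two edges, and each terminal node accepts or rejects. BP-SAT asks whether a program with $n$ variables and $s\ge n$ nodes accepts some input. Its use as a source of lower bounds is due to Abboud, Hansen, Vassilevska Williams and Williams [2].

**Hypothesis H.** For no $\varepsilon>0$ can BP-SAT be solved in time $2^{(1-\varepsilon)n}s^{O(1)}$.

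**Hypothesis NH.** The same holds for nondeterministic machines.

Hypothesis H follows from the corresponding statement for CNF formulas with clauses of unrestricted width. The recent refutations of the exponential time hypothesis and its strong form concern bounded width, and [18] lists the unrestricted statement among those not known to be ruled out. Our reductions are deterministic, so the conclusions hold for whichever class of algorithms H is assumed for, including randomized random access machines.

The first step stores a trace as one digit of a long number, and lets a linear program extract that digit. The alignment of the diagonal is that used by Potechin and Shallit [22] for triangles and unary automata. The weighted sum of iterated tent maps appears in Yarotsky [29].

**Lemma 8.** *Let $M_1,\dots,M_k$ be $v\times v$ integer matrices, $v\ge2$, with $m$ nonzero entries in all, each at most $v$ in absolute value. In time $\tilde O(m+kv)$ one can construct a system that is feasible exactly when $M=M_1\cdots M_k$ has nonzero trace.*

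**Proof.** Let $B=2^\beta$ be the least power of two with $B\ge8v^{2k+1}$. Put
$$V=\sum_{i,j}M_{ij}B^{\,i+v-j}=\sum_{e=1}^{2v-1}c_eB^e,\qquad c_e=\sum_{i+v-j=e}M_{ij}.$$
Then $c_v=\operatorname{tr}M$ and $|c_e|\le B/8$. Equations of total size $\tilde O(m+kv)$ determine $V$: generate $(B,\dots,B^v)$ by repeated multiplication by $B$, multiply by each $M_i$ in turn, and finish with Horner's rule. Set $t_0=\frac12+V/B^{2v}$, which lies in $[0,1]$.

Let $T(t)=\min(2t,2-2t)$ and $J=\beta(v-1)+1$. Maximize $\sum_{i=1}^J4^{-i}t_i$, again formed by Horner's rule, subject to
$$0\le t_i\le T(t_{i-1})\qquad(1\le i\le J).$$
We claim that the orbit $t_i^*=T^i(t_0)$ is the only maximizer. For a feasible $t$, put $\delta_i=T(t_{i-1})-t_i\ge0$. As $T$ has Lipschitz constant 2, induction gives $|t_i-t_i^*|\le\sum_{j\le i}2^{i-j}\delta_j$, and hence
$$t_i-t_i^*\le-\delta_i+\sum_{j<i}2^{i-j}\delta_j .$$
Summing, we obtain
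$$\sum_i4^{-i}(t_i-t_i^*)\le-\sum_j4^{-j}2^{j-J}\delta_j ,$$
which proves the claim.

Let $\|t\|$ denote the distance from $t$ to the nearest integer. On $[0,1]$ we have $T^i(t)=2\|2^{i-1}t\|$. Therefore
$$t_J^*=2\,\bigl\|V/B^{v+1}\bigr\|=\frac{2\,|c_v+\theta|}{B},\qquad \theta=\sum_{e<v}c_eB^{e-v},\qquad |\theta|\le\tfrac14 .$$
Thus $t_J^*\ge1/B$ exactly when $c_v\ne0$. Apply Opt, and then add $t_J\ge1/B$. ∎

The second step combines known ideas. Repeated guesses of a value can be compared through their sum and their sum of squares, as in Behrend's construction [7] and its use for Subset Sum in [1]. A sum can be tested by a trace in about the square root of the obvious dimension if the operators need not commute. We use the Heisenberg group for this; Clifford algebras play a similar role in [28].

**Lemma 9.** *For each fixed $\delta>0$, an instance of BP-SAT can be transformed into an instance of LI with the same answer in time $2^{(1/2+\delta)n}s^{O(1)}$.*

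**Proof.** Fix an integer $r$, and let $q=2^{\lceil n/(2r)\rceil}$. After adding idle variables, regard an assignment as $r$ blocks $x_i\in\{0,\dots,q-1\}^2$. Choose a prime $p$ with $sq<p\le2sq$. For $y=(a,b)$, define a permutation of $\mathbf Z_p^r\times\mathbf Z_p$ by
$$U_{i,y}:(w,\phi)\mapsto(w+ae_i,\ \phi+bw_i).$$
Permutations with different $i$ commute. A product of these permutations and their inverses sends $w$ to $w+A$ and $\phi$ to $\phi+\sum_iB_iw_i+c$. Here $c$ is a constant, and the pair $(A_i,B_i)$ is the signed sum, modulo $p$, of the pairs $y$ used with index $i$.

A *state* consists of a node of the program, a checksum modulo $2rsq^2$, and a pair $(w,\phi)$. A *run* makes $s$ sweeps through the blocks. At block $i$ in sweep $j$ it guesses a value $y_{ij}$ for the block, applies $U_{i,y_{ij}}$, and adds $|y_{ij}|^2$ to the checksum. If the current node reads a variable of that block, the run follows the edge given by the guess. After the sweeps, for each $i$ in turn, it guesses $x_i$, applies $U_{i,x_i}^{-s}$, and subtracts $s|x_i|^2$ from the checksum.

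Represent each step by the matrix that counts the guesses leading from one state to another. Append a last matrix, leading from (accepting node, $0,w,\phi$) to (start node, $0,w,0$) with entry $1$ if $\phi=0$ and $-1$ if $\phi=1$. Its other entries are zero.

The trace of the product is a sum over the sequences of guesses that lead from the start node to acceptance with checksum zero. A sequence whose permutation is $U$ contributes
$$\#\{w:U(w,0)=(w,0)\}-\#\{w:U(w,0)=(w,1)\}.$$
If $A\ne0$, both counts vanish. If $A=0$ and $B\ne0$, both equal $p^{r-1}$. A nonzero contribution therefore requires
$$\sum_jy_{ij}=sx_i\ \text{ for all } i,\qquad \sum_{i,j}|y_{ij}|^2=s\sum_i|x_i|^2 .$$
These equations hold over the integers, since both sides are nonnegative and smaller than the moduli. They imply $\sum_{i,j}|y_{ij}-x_i|^2=0$, so all the guesses agree with one assignment $x$. For such a sequence $U$ is the identity, and the $s$ sweeps follow the program on $x$ to a terminal node. The trace is thus $p^r$ times the number of accepted assignments.

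There are $v=2rs^2q^2p^{r+1}$ states and $O(rs)$ matrices. Each row has at most $q^2$ nonzero entries, of absolute value at most $q^2\le v$. Lemma 8 takes time $q^{r+5}s^{O(r)}$. Choose $r$ with $5/(2r)\le\delta$. ∎

**Theorem 2.** *Let instances be encoded as in Section 2, and let $\varepsilon>0$.*

(a) *Under H, none of the thirteen recognition problems can be solved in time $O(N^{2-\varepsilon})$.*

(b) *Under H, whether a set has depth one cannot be decided in time $O(N^{3-\varepsilon})$.*

(c) *Under NH, both bounds hold for nondeterministic machines. Moreover, no deterministic oracle machine decides whether a set has depth one in time $O(N^{3-\varepsilon})$ with $O(N^{1-\varepsilon})$ queries of size $\tilde O(N)$.*

**Proof.** We may assume $\varepsilon<1$.

(a) By Lemma 9 and R3, such an algorithm solves BP-SAT in time $2^{(2-\varepsilon)(1/2+\delta)n}s^{O(1)}$. For small $\delta$ this contradicts H.

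(b) Let $k=\lfloor n/3\rfloor$, and let $f(\sigma)=1$ if the program accepts some input whose first $k$ bits are $\sigma$. Applying Lemma 9 to the restricted program, an oracle machine evaluates $f(\sigma)$ in time
$$2^{(1/2+\delta)(n-k)}s^{O(1)}\le2^{(1/3+\delta)n}s^{O(1)}.$$
Lemma 6, with the description of the program fixed, gives a system computing $f$ within the same bound. Since $2^k\le2^{n/3}$, Lemma 5 gives a set of points within this bound as well. Its depth exceeds one exactly when the program is satisfiable. The supposed algorithm would solve BP-SAT in time $2^{(3-\varepsilon)(1/3+\delta)n}s^{O(1)}$, which contradicts H for small $\delta$.

(c) The reductions in (a) and (b) are deterministic, so they apply to nondeterministic machines. Given the oracle machine, answer each query by Lemma 7. This decides whether the depth is one in nondeterministic time $\tilde O(N^{3-\varepsilon})$, which has just been excluded. ∎

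Part (a) also follows from the $k$-cycle hypothesis [4], by which no single exponent below 2, in the number of edges, suffices to detect directed $k$-cycles for every fixed $k$. Color coding reduces that problem to logarithmically many graphs with $k$ cyclically ordered layers [20, Lemma 2.2]. In such a graph a closed walk of length $k$ is a cycle, and Lemma 8 applies to $k$ copies of the adjacency matrix.

One query per point suffices to test for depth one, so the number of queries in (c) is essentially tight. Parts (b) and (c) hold equally for deciding whether a system has a redundant inequality. By Farkas' lemma, among the inequalities $(P_i,a)\le\theta$ in the unknowns $a,\theta$, the $i$th is redundant exactly when $P_i$ lies in the hull of the other points.

## 8. Conclusion

The first part of this paper refines the equivalence of Dobkin and Reiss. For sparse binary inputs and randomized algorithms, their thirteen recognition problems share one exponent and their eight search problems share one exponent, and a linear test on a selected answer costs one recognition instance. Depth cannot be added to the first group by a nearly linear reduction unless W[P] has fixed-parameter algorithms, randomized if the reduction is.

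The second part gives lower bounds under H: exponent 2 for recognition and exponent 3 for depth. Under NH these are the exact nondeterministic exponents of LI and of depth. The bounds concern exact answers and sparse inputs, and we make no claim about approximate solutions or densely written matrices. It remains open whether the randomness in Theorem 1 can be removed, and whether LI can be solved deterministically in nearly quadratic time.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, *Proc. SODA* (2019).

[2] A. Abboud, T.D. Hansen, V. Vassilevska Williams and R. Williams, Simulating branching programs with edit distance and friends, *Proc. STOC* (2016); arXiv:1511.06022.

[3] I. Adler, The equivalence of linear programs and zero-sum games, *Internat. J. Game Theory* **42** (2013).

[4] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein, Algorithms and hardness for diameter in dynamic graphs, arXiv:1811.12527.

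[5] M. Bafna and N. Vyas, Optimal fine-grained hardness of approximation of linear equations, arXiv:2106.13210.

[6] K.E. Batcher, Sorting networks and their applications, *Proc. AFIPS Spring Joint Computer Conference* (1968).

[7] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946).

[8] J. De Loera, J. Haddock and L. Rademacher, The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential, arXiv:1710.02608.

[9] M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, *Proc. ICALP* (2022).

[10] D.P. Dobkin, R.J. Lipton and S.P. Reiss, Linear programming is log-space hard for P, *Information Processing Lett.* **8** (1979) 96–97.

[11] D.P. Dobkin and S.P. Reiss, The complexity of linear programming, *Theoret. Comput. Sci.* **11** (1980) 1–18.

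[12] S. Fenner, R. Gurjar and T. Thierauf, Bipartite perfect matching is in quasi-NC, *Proc. STOC* (2016).

[13] J. Flum and M. Grohe, *Parameterized Complexity Theory* (Springer, 2006).

[14] K. Fukuda, B. Gärtner and M. Szedlák, Combinatorial redundancy detection, arXiv:1412.1241.

[15] L.-A. Gottlieb, E. Kaufman, A. Kontorovich and G. Nivasch, Learning convex polyhedra with margin, arXiv:1805.09719.

[16] A. Itai, Two-commodity flow, *J. ACM* **25** (1978).

[17] L.G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.* **20** (1979).

[18] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668.

[19] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[20] A. Lincoln, V. Vassilevska Williams and R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, arXiv:1712.08147.

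[21] N. Pippenger and M.J. Fischer, Relations among complexity measures, *J. ACM* **26** (1979).

[22] A. Potechin and J. Shallit, Lengths of words accepted by nondeterministic finite automata, arXiv:1802.04708.

[23] D. Průša and T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, *SIAM J. Optim.* **29** (2019).

[24] A.Z. Salamon and M. Wehar, Superlinear lower bounds based on ETH, arXiv:2008.06805.

[25] C.P. Schnorr, Satisfiability is quasilinear complete in NQL, *J. ACM* **25** (1978).

[26] A. Schönhage, Schnelle Berechnung von Kettenbruchentwicklungen, *Acta Informatica* **1** (1971).

[27] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).

[28] M. Włodarczyk, Clifford algebras meet tree decompositions, *Algorithmica* **81** (2019).

[29] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* **94** (2017).
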